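\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\mc{\mathcal}
\def\mbf{\mathbf}

\title{Minimum-Time Steering of Hegselmann-Krause Dynamics\\ Is NP-Hard to Approximate within $n^{1-\epsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a problem of Chatterjee, Sarwate and Vishwanath: place one external agent at each step so that $n$ agents following the scalar Hegselmann-Krause (HK) dynamics all pass a target opinion as early as possible. Greedy placement takes at most $n+1$ times the optimal time. We show that no efficient algorithm does much better unless $\mathrm{P}=\mathrm{NP}$. For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to decide whether the optimal time is at most $n^{\epsilon}$ or at least $n^{1-\epsilon}$. The opinions lie in $[0,1]$ and have $O(\log n)$ bits, and the confidence radius, which is part of the input, is at least $n^{-\epsilon}$. Under the Exponential Time Hypothesis, even the ratio $n/(\log n)^C$ is unattainable in polynomial time, for some constant $C$. The same construction shows that in the campaign problem of Hegselmann et al., with the horizon given in unary, it is NP-complete to decide whether a single voter can be convinced.
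\end{abstract}

\section{Introduction}

In the Hegselmann-Krause (HK) model~\cite{hk}, each of $n$ agents holds a real opinion and repeatedly replaces it by the average of the opinions within distance $\gamma$ of its own. A campaign can enter such a society in a simple way. It announces one opinion at each step, and the agents treat this opinion like any other. The campaign then has to decide what to announce, and in what order.

Chatterjee, Sarwate and Vishwanath~\cite[Section 3.1]{csv} formulate this as a minimum-time problem: the external agent must bring every opinion past a target $\theta$. They give a greedy scheme that takes $O(n/\gamma)$ steps on a bounded range of opinions, and they observe that a society starting in consensus needs $\Omega(n/\gamma)$ steps. The scheme is therefore order-optimal in the worst case. On a particular instance, however, the guarantee is much weaker: greedy placement is within a factor $n+1$ of the best strategy for that instance. A campaign that knows the initial opinions might hope to compute something far better.

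In this paper we show that this is not possible in general. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates the minimum time within $n^{1-\epsilon}$, for any $\epsilon>0$. Under the Exponential Time Hypothesis, the factor $n+1$ is optimal up to a power of $\log n$. These statements concern the original HK rule on the line, with identical agents and no social network. The radius $\gamma$ is part of the input; for opinions in $[0,1]$, the hard instances have $\gamma\ge n^{-\epsilon}$.

Since there is no network in which to encode a hard problem, we encode it in time. We build a chain of heavy clusters in which certain pairs come just within distance $\gamma$ at a common deadline, unless the external agent has pushed them apart beforehand. The effect of a push fades almost linearly with its age. Keeping all pairs apart thus amounts to dividing the time slots into sets with prescribed sizes and sums, which is NP-hard. If the external agent succeeds, the chain stays intact and pulls its leftmost cluster past the target. If one pair merges, a cascade of mergers runs along the chain and cuts that cluster loose, and the external agent has to move it alone.

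\subsection{Related Work}

Without control, the scalar HK dynamics stop within $O(n^3)$ steps~\cite{bbcn,mt}. Wedin and Hegarty~\cite{wh} gave a quadratic lower bound, and Ye and Goel~\cite{yg} recently gave a cubic one. Uniform weights are a special case of the weights in~\cite{csv}, so the cubic convergence bound of that paper is now known to be tight. Our subject is its result on control.

The closest earlier work is that of Hegselmann, K\"onig, Kurz, Niemann and Rambau~\cite{campaign}. In their \emph{campaign problem}, one external agent maximizes the number of opinions in a given interval at a given time. They model it by mixed-integer programs and report that instances with eleven voters and fewer than ten steps resist exact solution. Kurz~\cite{kurz} bounds the worst-case convergence time when external agents try to accelerate it. We know of no earlier hardness proof for the campaign problem or for the minimum-time problem. Hardness is known for opinion optimization in linear models on networks~\cite{gtt,akpt}, where the reductions encode a graph in the network.

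Several ingredients of our construction have precedents. Two heavy clusters joined by a light one appear in~\cite[Lemma 12]{kurz}. Ye and Goel~\cite{yg} use a balanced chain whose cells contract when their span reaches the confidence radius. Our cascade resembles the way in which equally spaced agents break into clusters~\cite{hw}. We reduce from a problem of Yu, Hoogeveen and Lenstra~\cite{yhl}. Davies et al.~\cite{dknw} used that problem for the manipulation of Borda elections, and we use the same counting argument as they do to turn inequalities into equalities.

\section{Steering with one external agent}

\paragraph*{Notation.} We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ for the maximum norm. An agent \emph{sees} the opinions within distance $\gamma$ of its own, the distance $\gamma$ included.

An instance consists of rational opinions $x_1(0)\le\cdots\le x_n(0)$, listed one by one, a radius $\gamma>0$, and a target $\theta>x_1(0)$. A \emph{control} is a real sequence $x_0(0),x_0(1),\ldots$ of placements of the external agent. For $i\in[n]$,
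\begin{equation}\label{eq:hk}
x_i(t+1)=\frac{1}{|\mc N_i(t)|}\sum_{j\in\mc N_i(t)}x_j(t),\qquad
\mc N_i(t)=\{j\in\{0\}\cup[n]:|x_j(t)-x_i(t)|\le\gamma\}.
\end{equation}
Sliding the window $[y-\gamma,y+\gamma]$ to the right drops its smallest opinions and adds larger ones. Hence \eqref{eq:hk} preserves the order of the agents in $[n]$, and agents with equal opinions stay together.

Let $T^*$ be the least $t$ for which some control gives $x_1(t)\ge\theta$. From then on the external agent can keep all opinions past the target by copying the largest one, so this is the quantity studied in~\cite{csv}. An algorithm has \emph{ratio} $r(n)$ if it outputs a number between $T^*$ and $r(n)T^*$. An algorithm that outputs a successful control of length at most $r(n)T^*$ also provides such a number.

By \emph{greedy placement} we mean $x_0(t)=x_1(t)+\gamma$. This is the scheme of~\cite{csv} when the initial neighbor graph is connected. We recall its guarantee; the estimate is that of~\cite{csv} and~\cite[Lemma 8]{kurz}.

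\begin{proposition}\label{prop:greedy}
Greedy placement reaches the target within $\lceil (n+1)(\theta-x_1(0))/\gamma\rceil\le(n+1)T^*$ steps.
\end{proposition}

\begin{proof}
Under greedy placement, agent $1$ averages at most $n+1$ opinions. None is below its own and one exceeds it by $\gamma$, so it gains at least $\gamma/(n+1)$. Under any control it gains at most $\gamma$ per step, so $T^*\ge(\theta-x_1(0))/\gamma$.
\end{proof}

Our main result is that this ratio cannot be improved by much. The Exponential Time Hypothesis (ETH)~\cite{ip} implies that 3-SAT on $v$ variables cannot be decided in time $2^{o(v)}$.

\begin{theorem}\label{thm:main}
For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish instances with $T^*\le n^{\epsilon}$ from instances with $T^*\ge n^{1-\epsilon}$. This holds even if the opinions lie in $[0,1]$, the initial neighbor graph is connected, $\gamma\ge n^{-\epsilon}$, $\theta-x_1(0)\le\gamma$, and all numbers have $O(\log n)$ bits. Moreover:
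\begin{enumerate}
\item[(i)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $n^{1-\epsilon}$, for any fixed $\epsilon>0$.
\item[(ii)] There is a constant $C$ such that, under ETH, no polynomial-time algorithm has ratio $n/(\log n)^C$ for all large $n$.
\end{enumerate}
\end{theorem}

To prove the theorem we need the construction and the lemmas of the next section. The proof is completed in Section~\ref{sec:proof}.

\section{Encoding a schedule in the dynamics}

\subsection{A scheduling problem}

In \textsc{Permutation Sum} we are given integers $a_1,\ldots,a_p$ with sum $p(p+1)$. The question is whether there are permutations $\pi,\pi'$ of $[p]$ with $\pi(i)+\pi'(i)=a_i$ for all $i$. This problem is strongly NP-complete (\cite{yhl}; see~\cite[Definition 1]{dknw} for this formulation). We may assume $2\le a_i\le2p$, since otherwise the answer is no.

Fix an integer $D\ge3p+1$, the \emph{deadline}. We form a list of $J=D-p$ \emph{demands} $(q_i,\sigma_i)$. It contains $(2,a_i+2p)$ for each $i\in[p]$, and $(1,k)$ for each $k\in\{0,\ldots,D-1\}$ outside the two blocks $\{1,\ldots,p\}$ and $\{2p+1,\ldots,3p\}$. Then
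\begin{equation}\label{eq:totals}
\sum_{i=1}^J q_i=D,\qquad \sum_{i=1}^J\sigma_i=\sum_{k=0}^{D-1}k .
\end{equation}
A \emph{schedule} is a partition of $\{0,\ldots,D-1\}$ into sets $\mc K_1,\ldots,\mc K_J$ with $|\mc K_i|=q_i$ and $\sum_{k\in\mc K_i}k\le\sigma_i$.

\begin{lemma}\label{lem:schedule}
A schedule exists if and only if the \textsc{Permutation Sum} instance has a solution.
\end{lemma}

\begin{proof}
A solution gives the sets $\{\pi(i),2p+\pi'(i)\}$, which the singletons complete to a schedule. Conversely, by \eqref{eq:totals} every inequality in a schedule is an equality. The singletons therefore use exactly the numbers outside the two blocks. Each two-element set has its sum in $[2p+2,4p]$. Two numbers from the first block sum to less than this, and two from the second sum to more. So each such set takes one number from each block, which defines $\pi$ and $\pi'$.
\end{proof}

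\subsection{A chain of clusters and its coarse behavior}

We take $\gamma=1$ and rescale at the end. Let $M$ be any multiple of $D^5$ with $M\ge D^{17}$, and put
\[
\kappa=D^{-5},\qquad H=10D,\qquad N=2J+1\le 2D-1,\qquad c_j=\tfrac52j .
\]
From now on $D$ exceeds a sufficiently large absolute constant $D_0$. All $O(\cdot)$ and $o(\cdot)$ estimates refer to $D\to\infty$, and are uniform in $M$, the demands and the control.

The society consists of clusters of agents with equal opinions. From left to right they are
\[
R_0,\ B_0,\ L_1,S_1,R_1,\ B_1,\ L_2,S_2,R_2,\ B_2,\ \ldots,\ L_N,S_N,R_N,\ B_N,\ L_{N+1}.
\]
Their sizes and \emph{rest positions} are as follows.
\[
\begin{array}{l|cccc}
\text{cluster}&L_j&S_j&R_j&B_j\\ \hline
\text{size}&M&3\kappa M&M&2\kappa M\\
\text{rest position}&c_j-\frac12&c_j&c_j+\frac12&c_j+\frac54
\end{array}
\]
Thus $M\le n\le5DM$. We call $L_j$ and $R_j$ \emph{anchors} of index $j$, and we call $B_j$ a \emph{link}. For $j\in[N]$ the two anchors of index $j$ form \emph{pair} $j$. Pair $2i$ is the \emph{test pair} of demand $i$. The odd pairs separate the test pairs.

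Vectors are now indexed by clusters. We write $\mbf X$ for the vector of rest positions, $\mbf x(t)$ for the opinions, and $A(t)$ for the opinion of a cluster $A$. For a vector $\mbf w$ let $g_j(\mbf w)=\mbf w(R_j)-\mbf w(L_j)$. Pair $j$ \emph{closes} at the first time $\tau_j$ with $g_j(\mbf x(\tau_j))\le1$, and $\tau_j=\infty$ if there is no such time. We set $\tau_0=\tau_{N+1}=\infty$.

The first lemma describes the motion up to time $H$, however the pairs close.

\begin{lemma}\label{lem:coarse}
Suppose $\delta_0=\|\mbf x(0)-\mbf X\|=O(\kappa D)$, and let $\delta_t=\delta_0+16\kappa t$. Let $A$ be an anchor of index $j$, let $B$ be the link next to it, and let $j'=j\pm1$ be the index of the anchor on the other side of $B$. For every control and every $t\le H$:
\begin{enumerate}
\item[(a)] $A(t)$ is within $\delta_t$ of its rest position if $t\le\tau_j$, and within $\delta_t$ of $c_j$ if $t>\tau_j$. If $j\in[N]$, then $S_j(t)$ is within $\delta_t$ of $c_j$.
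\item[(b)] Let $t\le\tau_j$. If $t\le\tau_{j'}+1$, then $B(t)$ is within $\delta_t$ of its rest position. Otherwise it is within $16\kappa$ of $A(t-1)$.
\item[(c)] Let $t<\min(\tau_j,H)$. Between times $t$ and $t+1$, the signed displacement of $A$ toward the side on which $B$ lies is
\[
\tfrac32\kappa\Big(\mbf 1\{t\le\tau_{j'}+1\}-\mbf 1\{j\in[N]\}\Big)+O(\kappa^2D).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\delta_H=O(\kappa D)=o(1)$. We prove (a) and (b) for all anchors together, by induction on $t$. Both hold at $t=0$. Assume they hold at a time $t<H$.

Anchors of different indices are at least $\frac32-2\delta_t$ apart, so they do not see each other. An interval of length $2$ contains at most one of the clusters $S_l$. Since order is preserved, it contains at most two links. So any cluster sees at most $7\kappa M+1\le8\kappa M$ agents outside the anchors, counting the external agent. Consequently, \emph{a cluster that sees at least one anchor moves to within $16\kappa$ of the mean of the anchors it sees.}

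If $t<\tau_j$, the only anchor that $A$ sees is itself. If $t\ge\tau_j$, it sees exactly the two anchors of pair $j$, whose mean is within $\delta_t$ of $c_j$. The cluster $S_j$ always sees exactly these two anchors. This gives (a) at time $t+1$.

For (b), let $t<\tau_j$. There are three cases.
\begin{itemize}
\item If $t\le\tau_{j'}$, then $B$ sees exactly the two anchors next to it. Their mean is within $\delta_t$ of the rest position of $B$.
\item If $t=\tau_{j'}+1$, then $B$ is still near its rest position, but the anchors of pair $j'$ are now $\frac54+o(1)$ away from it. The only anchor it sees is $A$.
\item If $t>\tau_{j'}+1$, then $B$ is within $o(1)$ of $A$. It does not see the other anchor of index $j$, if there is one, because $A$ lies between them and the pair has not closed. Again the only anchor it sees is $A$.
\end{itemize}
This gives (b) at time $t+1$.

In (c), the only clusters that $A$ sees are $A$, $B$ and, if $j\in[N]$, $S_j$. Every other cluster lies at or beyond an anchor that $A$ does not see. The distance to $S_j$ is $\frac12+O(\kappa D)$. The distance to $B$ is $\frac34+O(\kappa D)$ if $t\le\tau_{j'}+1$, and $O(\kappa D)$ otherwise. These clusters have weights $3\kappa+O(\kappa^2)$ and $2\kappa+O(\kappa^2)$ in the average of $A$. The external agent contributes $O(1/M)=O(\kappa^2)$. The formula follows.
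\end{proof}

Let $\tau=\min_j\tau_j$. For $t<\tau$ and $t\le H$, all clusters are within $O(\kappa D)$ of their rest positions, and each sees exactly itself and its immediate neighbors in the list. Let $P$ be the stochastic matrix of the uncontrolled update on this path. Away from the two end clusters,
\begin{align*}
(P\mbf w)(L_j)&=\frac{\mbf w(L_j)+3\kappa\,\mbf w(S_j)+2\kappa\,\mbf w(B_{j-1})}{1+5\kappa},&
(P\mbf w)(S_j)&=\frac{\mbf w(L_j)+\mbf w(R_j)+3\kappa\,\mbf w(S_j)}{2+3\kappa},\\
(P\mbf w)(R_j)&=\frac{\mbf w(R_j)+3\kappa\,\mbf w(S_j)+2\kappa\,\mbf w(B_j)}{1+5\kappa},&
(P\mbf w)(B_j)&=\frac{\mbf w(R_j)+\mbf w(L_{j+1})+2\kappa\,\mbf w(B_j)}{2+2\kappa}.
\end{align*}
We also read $P$ as the transition matrix of a random walk on the clusters. This walk leaves an anchor with probability at most $5\kappa$ per step.

Let $d_A\ge M$ be the total size of a cluster $A$ and its neighbors on the path. At the times just described, $\mbf x(t+1)=P\mbf x(t)+\mbf e_t$, where
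\begin{equation}\label{eq:e}
\mbf e_t(A)=\mbf 1\{|x_0(t)-A(t)|\le1\}\,\frac{x_0(t)-(P\mbf x(t))(A)}{d_A+1},\qquad \|\mbf e_t\|\le\frac2M .
\end{equation}
Therefore
\begin{equation}\label{eq:linear}
\mbf x(t)=P^t\mbf x(0)+\sum_{k=0}^{t-1}P^k\mbf e_{t-1-k}\qquad\text{for } t\le\min(\tau,H).
\end{equation}

\subsection{Choosing the initial opinions}

We want the width of each test pair to dip below $1$ at time $D$ only, by an amount that encodes its demand. Define
\begin{equation}\label{eq:delta}
\Delta_i=q_i(1-5\kappa)-\tfrac92\kappa\sigma_i-2\kappa ,\qquad i\in[J].
\end{equation}

\begin{lemma}\label{lem:initial}
In time polynomial in $M$ one can compute a vector $\mbf x(0)$, whose entries are multiples of $\kappa^2/M$, with the following properties.
\begin{enumerate}
\item[(a)] $\|\mbf x(0)-\mbf X\|=O(\kappa D)$. The width $g_j(\mbf x(0))$ is $1+(2+o(1))\kappa$ for odd $j$, and $1+o(\kappa)$ for even $j$.
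\item[(b)] $g_{2i}(P^t\mbf x(0))\ge1+2\kappa^3$ for all $i\in[J]$ and all $t\in\{0,\ldots,H\}\setminus\{D\}$.
\item[(c)] $g_{2i}(P^D\mbf x(0))=1-(\Delta_i+O(\kappa^2))/M$ for all $i\in[J]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We find an exact solution on an infinite chain, truncate it, and then correct it.

\emph{The infinite chain.} Let $P_\infty$ be given by the four formulas above for all $j\in\mathbb Z$. Then $P_\infty\mbf X=\mbf X$. Let $\omega=1+O(\kappa)$ be the positive root of
\[
\omega\,\frac{1+2\kappa\omega}{1+5\kappa}=\frac{1+\kappa\omega}{1+\kappa}.
\]
Define $\mbf U$ and $\mbf V$ by their values on $(L_j,S_j,R_j,B_j)$, which are $(-1,0,1,0)$ for $\mbf U$ and $(-1)^j(-1,0,1,\omega)$ for $\mbf V$. Substitution shows that they are eigenvectors of $P_\infty$, with respective eigenvalues
\[
e^{-\rho_1}=\frac1{1+5\kappa},\qquad e^{-\rho_2}=\frac{1+2\kappa\omega}{1+5\kappa}.
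\]
Here $\rho_1=5\kappa+O(\kappa^2)$ and $\rho_2=3\kappa+O(\kappa^2)$. Hence
\[
\mbf y(t)=\Big(1+\frac{\rho_1-\rho_2}{5}\Big)\mbf X+\frac{\rho_2}{10}e^{-\rho_1(t-D)}\,\mbf U-\frac{\rho_1}{10}e^{-\rho_2(t-D)}\,\mbf V
\]
satisfies $\mbf y(t+1)=P_\infty\mbf y(t)$. With $s=t-D$,
\[
g_j(\mbf y(t))=1+\tfrac15\big(\rho_1-\rho_2+\rho_2e^{-\rho_1s}-(-1)^j\rho_1e^{-\rho_2s}\big).
\]
For odd $j$ and $|s|\le H$, this is $1+(2+o(1))\kappa$. For even $j$, it has value $1$ and derivative $0$ at $s=0$, and its second derivative is $(6+o(1))\kappa^3$ throughout $|s|\le H$. Thus
\begin{equation}\label{eq:dip}
g_{2i}(\mbf y(t))=1+(3+o(1))\kappa^3(t-D)^2\qquad(0\le t\le H).
\end{equation}

\emph{Truncation.} Restrict $\mbf y(t)$ to our finite chain, on which $\|\mbf y(t)-\mbf X\|=O(\kappa D)$ for $t\le H$. The vector $\mbf y(t+1)-P\mbf y(t)$ vanishes except at $R_0$ and $L_{N+1}$, where it is $O(\kappa)$. To reach either end from an anchor of a test pair, the walk must leave an anchor at least three times. Within $H$ steps this has probability at most $(5\kappa H)^3$. Summing over at most $H$ steps gives
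\begin{equation}\label{eq:trunc}
g_{2i}(P^t\mbf y(0))=g_{2i}(\mbf y(t))+O(\kappa^4D^4)=g_{2i}(\mbf y(t))+O(\kappa^3/D)\qquad(0\le t\le H).
\end{equation}

\emph{Correction.} Compute a rational vector $\tilde{\mbf y}$ within $\kappa^4$ of $\mbf y(0)$. For $\mbf u\in\mathbb R^J$, let $\mbf w_{\mbf u}$ equal $u_i/2$ at $R_{2i}$, $-u_i/2$ at $L_{2i}$, and $0$ elsewhere. A walk started at an anchor stays there for $D$ steps with probability at least $1-5\kappa D$. Therefore
\[
|g_{2i}(P^D\mbf w_{\mbf u})-u_i|\le10\kappa D\,\|\mbf u\|.
\]
So the rational linear system
\[
g_{2i}(P^D\mbf w_{\mbf u})=1-\Delta_i/M-g_{2i}(P^D\tilde{\mbf y}),\qquad i\in[J],
\]
has a unique solution, of norm at most twice that of the right-hand side. By \eqref{eq:dip}, \eqref{eq:trunc} and $M\ge D^{17}$, this norm is $O(\kappa^3/D)$.

Let $\mbf x(0)$ be $\tilde{\mbf y}+\mbf w_{\mbf u}$, rounded to multiples of $\kappa^2/M$. Since $P$ does not increase the maximum norm, (c) holds. Also $\|\mbf x(0)-\mbf y(0)\|=O(\kappa^3/D)$. This gives (a) and, together with \eqref{eq:dip} and \eqref{eq:trunc}, it gives (b). All steps take polynomial time.
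\end{proof}

We fix these initial opinions. Call a control \emph{safe} if $\tau>H$.

\begin{lemma}\label{lem:dichotomy}
Every control is either safe or has $\tau=D$. It is safe if and only if $g_{2i}(\mbf x(D))>1$ for all $i\in[J]$.
\end{lemma}

\begin{proof}
Suppose $\tau\le H$. By Lemma~\ref{lem:coarse}(c), each width changes by $O(\kappa^2D^2)=o(\kappa)$ up to time $\tau$. So no odd pair closes at time $\tau$, and some test pair does. By \eqref{eq:e} and \eqref{eq:linear}, its width differs from $g_{2i}(P^\tau\mbf x(0))$ by at most $4H/M=o(\kappa^3)$. Lemma~\ref{lem:initial}(b) then forces $\tau=D$. Both assertions follow.
\end{proof}

\subsection{The value of a placement}

For $0\le k<D$, we say that the placement at time $t=D-1-k$ has \emph{age} $k$. Its \emph{gain} for demand $i$ is
\[
G_i(k)=M\,g_{2i}(P^k\mbf e_{D-1-k}).
\]
Since $\tau\ge D$, equation \eqref{eq:linear} and Lemma~\ref{lem:initial}(c) give
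\begin{equation}\label{eq:balance}
M\big(g_{2i}(\mbf x(D))-1\big)=\sum_{k=0}^{D-1}G_i(k)-\Delta_i+O(\kappa^2).
\end{equation}
The placement at time $t$ is a \emph{push for demand $i$, of length $h$}, if $x_0(t)=R_{2i}(t)+h$ or $x_0(t)=L_{2i}(t)-h$, where $0.9\le h\le1$. A placement is a push for at most one demand. Put
\[
\beta(k)=1-5\kappa-\tfrac92\kappa k .
\]

\begin{lemma}\label{lem:gain}
Consider the placement of age $k$.
\begin{enumerate}
\item[(a)] If it is a push for demand $i$, then $G_i(k)\le\beta(k)+O(\kappa^2D^2)$, and $G_{i'}(k)=O(\kappa^2D^2)$ for $i'\ne i$. If its length is $1$, then also $G_i(k)\ge\beta(k)-\kappa/4-O(\kappa^2D^2)$.
\item[(b)] If it is not a push, then $\sum_iG_i(k)\le0.9+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j=2i$ and $1\le k<D$, and run the walk for $k$ steps from $R_j$. Outside an event of probability $O(\kappa^2D^2)$, it leaves an anchor at most once, and it never spends two consecutive times at a cluster that is not an anchor. At any given step it departs for $S_j$ with probability $3\kappa+O(\kappa^2D)$, and for $B_j$ with probability $2\kappa+O(\kappa^2D)$. Unless that step is the last, it then moves to each of the two adjacent anchors with probability $\frac12+O(\kappa)$. Up to a total error $O(\kappa^2D^2)$, its final distribution is therefore
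\[
\begin{array}{c|c|c|c|c}
L_j&S_j&R_j&B_j&L_{j+1}\\ \hline
\frac32(k-1)\kappa&3\kappa&1-5\kappa-\frac52(k-1)\kappa&2\kappa&(k-1)\kappa
\end{array}
\]
The walk from $L_j$ has the mirror-image distribution, up to the same error. Write $t=D-1-k$ and $\mbf f=M\mbf e_t$, so that $\|\mbf f\|\le2$. Subtracting the two distributions, we obtain for $k\ge1$
\begin{align}
G_i(k)={}&\big(1-(4k+1)\kappa\big)\big(\mbf f(R_j)-\mbf f(L_j)\big)+2\kappa\big(\mbf f(B_j)-\mbf f(B_{j-1})\big)\nonumber\\
&+(k-1)\kappa\big(\mbf f(L_{j+1})-\mbf f(R_{j-1})\big)+O(\kappa^2D^2).\label{eq:kernel}
\end{align}
For $k=0$ we have $G_i(0)=\mbf f(R_j)-\mbf f(L_j)$.

(a) The two sides are treated alike, so let $x_0(t)=R_j(t)+h$. Of the six clusters in \eqref{eq:kernel}, exactly $R_j$, $B_j$ and $L_{j+1}$ see the external agent. As $\|\mbf x(t)-\mbf X\|=O(\kappa D)$, we have $(P\mbf x(t))(R_j)=R_j(t)+O(\kappa^2D)$. So \eqref{eq:e} gives
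\[
\mbf f(R_j)=(1-5\kappa)h+O(\kappa^2D),\quad
\mbf f(B_j)=\tfrac12\big(h-\tfrac34\big)+O(\kappa D),\quad
\mbf f(L_{j+1})=h-\tfrac32+O(\kappa D).
\]
For $k\ge1$ this yields
\[
G_i(k)=\big(1-(4k+6)\kappa\big)h+\kappa\big(h-\tfrac34\big)+(k-1)\kappa\big(h-\tfrac32\big)+O(\kappa^2D^2).
\]
The main term increases with $h$, and equals $\beta(k)-\kappa/4$ at $h=1$. For $k=0$ the main term is $\beta(0)h$. This proves both bounds on $G_i(k)$.

For $i'\ne i$, the six clusters in \eqref{eq:kernel} lie within $2+o(1)$ of $c_{2i'}$. The external agent lies within $\frac32+o(1)$ of $c_{2i}$, and $|c_{2i}-c_{2i'}|\ge5$. So none of the six sees it, and only the error term remains.

(b) For every $i$ we have $G_i(k)=\mbf f(R_{2i})-\mbf f(L_{2i})+O(\kappa D)$. At an anchor $A$ that sees the external agent, $\mbf f(A)=x_0(t)-A(t)+O(\kappa)$. The external agent is seen by anchors of at most one test pair. If both anchors of that pair see it, the difference $\mbf f(R_{2i})-\mbf f(L_{2i})$ is negative. If only one does, the difference is at most $0.9+O(\kappa)$, because the placement is not a push. Summing over $i$ gives at most $0.9+O(\kappa D^2)=0.9+o(1)$.
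\end{proof}

\begin{lemma}\label{lem:safe}
A safe control exists if and only if a schedule exists. In a safe control, every placement before time $D$ is a push.
\end{lemma}

\begin{proof}
The errors in Lemma~\ref{lem:gain}(a), summed over all ages or over all demands, are $O(\kappa^2D^3)=o(\kappa)$.

Given a schedule, use each age $k\in\mc K_i$ for a push of length $1$ for demand $i$. The placements from time $D$ on are arbitrary. Since $q_i\le2$, Lemma~\ref{lem:gain}(a) and \eqref{eq:delta} give
\[
\sum_{k=0}^{D-1}G_i(k)\ge q_i(1-5\kappa)-\tfrac92\kappa\sigma_i-\tfrac12\kappa-o(\kappa)\ge\Delta_i+\kappa .
\]
By \eqref{eq:balance} and Lemma~\ref{lem:dichotomy}, this control is safe.

Conversely, take a safe control. By \eqref{eq:balance},
\begin{equation}\label{eq:need}
\sum_{k=0}^{D-1}G_i(k)\ge\Delta_i-O(\kappa^2)\qquad\text{for all } i\in[J].
\end{equation}
By \eqref{eq:totals}, the right-hand sides add up to $D-O(\kappa D^2)=D-o(1)$. A push contributes at most $\beta(k)+o(\kappa)\le1$ to the total gain, and any other placement contributes at most $0.9+o(1)$. So all $D$ placements are pushes.

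Let $\mc K_i$ be the set of ages of the pushes for demand $i$. By \eqref{eq:need} and Lemma~\ref{lem:gain}(a),
\[
\sum_{k\in\mc K_i}\beta(k)\ge\Delta_i-o(\kappa).
\]
Since $\beta(k)\le1$ and $\Delta_i=q_i-o(1)$, we get $|\mc K_i|\ge q_i$. By \eqref{eq:totals}, $|\mc K_i|=q_i$ for every $i$. The last display now reads
\[
\tfrac92\sum_{k\in\mc K_i}k\le\tfrac92\sigma_i+2+o(1).
\]
The ages and $\sigma_i$ are integers, so $\sum_{k\in\mc K_i}k\le\sigma_i$. The sets $\mc K_i$ form a schedule.
\end{proof}

\section{Bounding the time to reach the target}\label{sec:proof}

It remains to turn the closing of one pair into a long delay. We choose the target
\[
\theta=R_0(0)+14\kappa D=\tfrac12+o(1).
\]

\begin{lemma}\label{lem:cascade}
Under a safe control, $R_0(H)\in[\theta,\theta+\frac12]$, so all agents have reached the target at time $H$. Under any other control, $R_0(t)<\theta$ for all $t\le H+\kappa^2M$, and no opinion lies in $[\theta,\theta+\frac12]$ at time $H$.
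\end{lemma}

\begin{proof}
Lemma~\ref{lem:coarse}(c), applied to $A=R_0$, gives
\begin{equation}\label{eq:tow}
R_0(t)=R_0(0)+\tfrac32\kappa\min(t,\tau_1+2)+o(\kappa)\qquad(t\le H).
\end{equation}
Under a safe control, $R_0(H)=R_0(0)+15\kappa D+o(\kappa)$, which proves the first claim.

Otherwise some pair closes at time $D$. We claim that
\[
1\le j<N\ \text{ and }\ \tau_{j+1}\le H-4\quad\Longrightarrow\quad\tau_j\le\tau_{j+1}+4 .
\]
Suppose instead that $\tau_j>\tau_{j+1}+4$. The width of pair $j$ starts at no more than $1+(2+o(1))\kappa$. By Lemma~\ref{lem:coarse}(c), it grows by at most $O(\kappa^2D)$ in each step before time $\tau_{j+1}+4$. In each of the steps starting at times $\tau_{j+1}+2$ and $\tau_{j+1}+3$, it falls by at least $\frac32\kappa-O(\kappa^2D)$. At time $\tau_{j+1}+4$ it is therefore at most $1-\kappa+o(\kappa)<1$, a contradiction.

Applying the claim repeatedly gives $\tau_1\le D+4(N-1)\le9D-2$. By \eqref{eq:tow},
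\[
R_0(t)\le\theta-\tfrac12\kappa D+o(\kappa)\qquad(t\le H).
\]
By Lemma~\ref{lem:coarse}(b), $B_0(H)\le R_0(H-1)+16\kappa$. So at time $H$ both $R_0$ and $B_0$ lie below $\theta-\kappa$. By Lemma~\ref{lem:coarse}(a), $L_1(H)=\frac52+o(1)$, and all remaining clusters lie at or to the right of $L_1$. In particular, $[\theta,\theta+\frac12]$ contains no opinion.

Consider the two groups formed by $R_0,B_0$ and by all the other clusters. Every cluster has at least $2\kappa M$ agents. As long as the groups do not see each other, the largest opinion of the left group rises by at most $1/(2\kappa M)$ per step, and the smallest opinion of the right group falls by at most the same amount. In $\kappa^2M$ steps each of these changes adds up to at most $\kappa/2$. By induction, the groups remain separated during these steps, and the left group remains below $\theta$.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

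\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:schedule}, \ref{lem:safe} and~\ref{lem:cascade}, our instance satisfies
\begin{equation}\label{eq:gap}
\begin{array}{ll}
T^*\le10D&\text{if the \textsc{Permutation Sum} instance has a solution,}\\[3pt]
T^*>M/D^{10}\ge n/(5D^{11})&\text{otherwise.}
\end{array}
\end{equation}
It is computed in time polynomial in $M$. Its initial neighbor graph is connected, its opinions lie in $[0,6D]$, and $\theta-R_0(0)\le1$. Dividing all opinions, the target and the radius by $6D$ puts the opinions in $[0,1]$ and gives $\gamma=1/(6D)$. All numbers then have the common denominator $6D^{11}M\le n^2$.

Given $\epsilon$, take $D=\max(D_0+1,3p+1)$ and $M=D^b$ with $b=\max(17,\lceil12/\epsilon\rceil)$. The reduction is polynomial, and $n^\epsilon\ge D^{12}$. Hence $10D\le n^\epsilon$, $n/(5D^{11})\ge n^{1-\epsilon}$ and $\gamma\ge n^{-\epsilon}$. This proves the first assertion. An algorithm of ratio $n^{1-3\epsilon}$ would distinguish the two cases, which proves (i).

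For (ii), a 3-SAT formula on $v$ variables has $O(v^3)$ distinct clauses. So there is an integer constant $c\ge1$ such that, for large $v$, the formula reduces in polynomial time to a \textsc{Permutation Sum} instance with $3p+1\le v^c$. Take $D=v^c$ and $M=D^{17}2^{\lceil\sqrt v\rceil}$. Then $n=2^{O(\sqrt v)}$ and $\log_2n\ge\sqrt v$. The ratio of the two bounds in \eqref{eq:gap} is at least $n/(50v^{12c})$, which exceeds $n/(\log n)^{24c+1}$ for large $v$. A polynomial-time algorithm with the latter ratio would decide 3-SAT in time $2^{O(\sqrt v)}$, contradicting ETH.
\end{proof}

For greedy placement itself, no complexity assumption is needed.

\begin{corollary}
There is a family of instances, with $n\to\infty$ and $T^*=O(1)$, on which greedy placement takes $\Omega(n)$ steps.
\end{corollary}

\begin{proof}
Take $p=1$ and $a_1=2$, fix a large $D$, and let $M\to\infty$. Then $T^*\le10D$. The first greedy placement is $R_0(0)+1$, which is near $\frac32$ and is not a push. By Lemma~\ref{lem:safe} the greedy control is not safe. By Lemma~\ref{lem:cascade} it takes more than $n/(5D^{11})$ steps.
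\end{proof}

Finally we turn to the campaign problem~\cite{campaign}. Its input consists of opinions in $[0,1]$, a radius, a horizon and an interval. The placements must lie in $[0,1]$. An agent is \emph{convinced} if its opinion lies in the interval at the horizon.

\begin{corollary}
With rational data and the horizon given in unary, each of the following questions is NP-complete: whether $T^*$ is at most the horizon, whether all agents can be convinced, and whether at least one agent can be convinced. In particular, unless $\mathrm P=\mathrm{NP}$, the maximum number of convinced agents cannot be approximated in polynomial time within any factor.
\end{corollary}

\begin{proof}
For membership in NP we use the idea behind the mixed-integer models of~\cite{campaign}. For each time and each two agents, the external agent included, guess whether the difference of their opinions is below $-\gamma$, in $[-\gamma,\gamma]$, or above $\gamma$. Also guess the agents that end in the interval. All opinions then become affine functions of the placements, with rational coefficients of polynomial length. Whether some control realizes the guess and meets the goal is a system of linear inequalities, some of them strict. Such a system can be decided in polynomial time.

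For hardness, use our instance with $M=D^{17}$ and horizon $H$. Before rescaling, take the interval $[\theta,6D]$ for the second question and $[\theta,\theta+\frac12]$ for the third. The safe control in Lemma~\ref{lem:safe} can be kept inside $[0,6D]$, and then all opinions stay in that range. By Lemma~\ref{lem:cascade}, each of the three answers is yes exactly when a safe control exists.
\end{proof}

\section{Discussion}

We have compared greedy placement with the best control for each instance. Its ratio is of order $n$, and no polynomial-time algorithm improves the exponent unless $\mathrm P=\mathrm{NP}$. Under ETH, at most a polylogarithmic factor can be saved. In the hard instances the neighbor graph does not change before the deadline, so the dynamics are linear during the whole period in which the decisions matter. The difficulty comes from the fact that the external agent can be in only one place at a time.

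The construction leaves three questions open. First, the chain spans $\Theta(D)$ confidence radii. This is an arbitrarily small power of $n$, but it is not a constant, and we do not know the complexity for opinions in $[0,1]$ with $\gamma$ fixed. Second, our target is within one radius of the lowest opinion. A better ratio may be achievable when the target is very far away. Third, we have not treated the incentive problem of~\cite{csv}. There the budget can be divided freely among agents and times, so a hardness proof would need a different source of discrete choices.

\end{document}
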